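# TOLERANCE THRESHOLDS FOR A PRIMAL-DUAL ACTIVE-SET METHOD WITH UNCERTIFIED INEXACT SUBPROBLEM SOLVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curtis and Han proved convergence of primal-dual active-set methods with inexact linear system solves by certifying that the indices they switch are violated by the exact subproblem solution. We determine how far one can go without such certificates. The method we study solves convex quadratic problems with one-sided bounds, switches every index that appears violated, and stops each solve once the warm-start residual has been reduced by a factor $\eta$. For an $M$-matrix Hessian with max-norm condition number $\kappa$, and residuals measured in the max-norm, we prove global convergence whenever $\eta<1/\kappa$. For every $\kappa>1$ and $\eta>1/\kappa$, we construct such a problem with a cycling run. The convergence result has a counterpart for all $p$-norms and all positive definite $H$-matrices. For the one-dimensional Laplacian with mesh width $1/N$ and Euclidean residuals, $\eta\le 2.4/N^2$ ensures convergence. On the other hand, if $N\ge125$ is a multiple of five, then the method with MINRES or conjugate gradients can cycle for every $\eta\in[150/N^2,1/10]$. Finally, no uniform tolerance exists for the other class of Hessians treated by Curtis and Han: for every $\eta>0$, it contains a $6\times6$ matrix with spectral condition number at most 18 for which errors within the tolerance can cause cycling.

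**Key words.** convex quadratic optimization, primal-dual active-set methods, inexact Newton methods, forcing terms, $M$-matrices, cycling, Krylov subspace methods

**AMS subject classifications.** 49M15, 65F10, 65K15, 90C20, 90C33

## 1. Introduction.

A primal-dual active-set (PDAS) method for a bound-constrained quadratic problem guesses which bounds are active, solves a linear system for the other variables, and revises the guess according to the signs of the result. Hintermüller, Ito, and Kunisch [10] proved global convergence for small perturbations of $M$-matrices and for a second class of matrices, defined by column sum conditions; see also [12]. These results assume exact solves. In large-scale applications the systems are solved iteratively, and the active set may be revised long before the solver has converged [11].

Curtis and Han [7] extended the theory to inexact solves. Their first method uses a bound on the inverse of a submatrix of the Hessian to prove that each index it switches is violated by the exact subproblem solution. We call such an update *certified*. Their second method estimates this bound dynamically. Their third method, [7, Algorithm 4], trusts the computed signs as soon as the residual is small. It is the simplest of the three, but its convergence theorem [7, Theorem 10] requires the tolerance to be zero. The obstacle, exhibited in [7, Example 11], is that an arbitrarily small residual can produce a wrong sign. This leaves open whether wrong signs can actually prevent convergence when all apparent violations are switched and, if so, at what tolerance.

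We answer these questions for that update rule. The answers differ for the two matrix classes in [7].

For $M$-matrices and their perturbations, certificates are unnecessary. If the Hessian $R$ is an $n\times n$ $M$-matrix and all residuals have max-norm at most $\zeta$, then from iteration $n+1$ onward the error is at most $2\|R^{-1}\|_\infty\zeta$ (Theorem 4). This is only twice the error bound for a single linear system. A fixed relative tolerance $\eta$ in the max-norm ensures convergence if $\eta<1/\kappa_\infty(R)$ (Theorem 7). Neither the constant 2 nor the threshold $1/\kappa_\infty(R)$ can be improved over the class of $M$-matrices (Theorem 10). Theorems 3 and 7 also cover $H$-matrices, and none of these results assumes nondegeneracy.

The dependence on conditioning is not confined to contrived matrices. Every irreducible $M$-matrix admits a cycle at any tolerance above $4\mu/(1-\mu)^2$, where $\mu$ is its least eigenvalue after diagonal scaling (Theorem 11). Nor does it require a contrived solver. MINRES produces a cycle on a one-dimensional obstacle problem with 124 unknowns, both for $\eta=10^{-1}$ and for $\eta=10^{-2}$ (Theorem 12).

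For the second class, residuals that tend to zero still suffice (Theorem 8). However, no positive tolerance that depends only on bounds for the dimension, the condition number, and the norms of the inverse principal submatrices can be safe (Theorem 13). At the boundary of this class we find a matrix for which every certified method makes finitely many updates, whereas the uncertified method can fail under every sequence of positive tolerances.

The closest earlier results of which we are aware are the following. The local theory of inexact Newton methods is developed in [8] and, for nonsmooth equations, in [13]. Bello Cruz, Ferreira, and Prudente [1] give a global tolerance for the absolute value equation $Ax-|x|=b$ under contraction hypotheses such as $\|A^{-1}\|_2<1/3$. Under the standard reformulation, this hypothesis confines the spectrum of $R$ to $(1/2,2)$. Schmelzer and Stoll [16] obtain finite termination of a safeguarded pivoting method when the residual is small relative to a decision margin, which depends on the right-hand side.

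There is also a connection with dynamic programming. For $R=I-aP$ with $P$ stochastic and $a\in(0,1)$, the exact PDAS method is policy iteration for an optimal stopping problem [4]. The general bounds for approximate policy iteration [3, 14] amplify errors by a factor of order $(1-a)^{-2}$, whereas the factor in our Theorem 4 is $2/(1-a)$. The number $(1-a)/(1+a)$ occurs in the analysis of inexact policy iteration by Gargiani et al. [9] as the limit on the tolerance for *local* contraction. Theorem 7 shows that this number suffices for *global* convergence of the PDAS method.

Two remarks delimit our results. First, the convergence theorems require that all apparently violated indices be switched, as in [10], whereas [7] also permits arbitrary subsets. Second, the cycles in Theorems 10, 11, and 13 use errors that we choose within the tolerance. They limit what a residual test can guarantee. Only Theorem 12 concerns specific linear solvers.

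Section 2 states the problem and the method. Section 3 contains the convergence guarantees, and section 4 contains the examples that limit them. Section 5 concludes.

**Notation.** Index sets used as subscripts select subvectors and submatrices. Inequalities, absolute values, limits superior, and $[\,\cdot\,]_+:=\max\{0,\cdot\}$ act componentwise. We write $e$ for a vector of ones, $e_i$ for a unit vector, and $\kappa_p(R):=\|R\|_p\|R^{-1}\|_p$. Iteration numbers are superscripts on vectors and subscripts on sets.

## 2. Fundamentals.

Let $\mathcal N:=\{1,\dots,n\}$. Given $R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, consider

$$
\text{(BQP)}\qquad \min_{x\in\mathbb R^n}\ \tfrac12x^TRx-b^Tx\quad\text{s.t.}\quad x\ge0 .
$$

The problem in [7] takes this form after the free variables are eliminated and the bounded variables are replaced by their slacks. The matrix $R$ is then the reduced Hessian. The following assumption holds throughout.

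*Assumption* 1. The matrix $R$ is symmetric and positive definite.

The solution $x^*$ and its multiplier $z^*$ form the unique pair satisfying $Rx-b-z=0$ and $\min\{x,z\}=0$. The *KKT error* of a pair $(x,z)$ is the norm of the left-hand sides of these equations.

Given a partition $(\mathcal A,\mathcal I)$ of $\mathcal N$, an *inexact subspace solution* is a pair $(x,z)$ with

$$
x_{\mathcal A}=0,\qquad z_{\mathcal I}=0, \tag{1a}
$$

$$
z_{\mathcal A}=(Rx-b)_{\mathcal A}. \tag{1b}
$$

It is determined by $x_{\mathcal I}$, and its *residual* $r:=Rx-b-z$ vanishes on $\mathcal A$. The *exact* subspace solution is the one with $r=0$. The partition is *optimal* if its exact subspace solution is $(x^*,z^*)$.

**Algorithm 1.** PDAS method with uncertified updates.

1. Input a partition $(\mathcal A_0,\mathcal I_0)$ and a vector $\bar x^0$ that vanishes on $\mathcal A_0$.
2. For $k=0,1,2,\dots$, perform steps 3–6.
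3. Let $\bar r^k$ be the residual of $\bar x^k$ for the partition $(\mathcal A_k,\mathcal I_k)$.
4. Compute an inexact subspace solution $(x^k,z^k)$ for this partition, with residual $r^k$.
5. Set $\mathcal I_{k+1}\leftarrow\{i\in\mathcal I_k:x_i^k\ge0\}\cup\{i\in\mathcal A_k:z_i^k<0\}$ and $\mathcal A_{k+1}\leftarrow\mathcal N\setminus\mathcal I_{k+1}$.
6. Set $\bar x^{k+1}\leftarrow[x^k]_+$.

The vector $\bar x^{k+1}$ is the usual warm start, namely the previous iterate with the newly active variables moved to their bounds. We omit the termination test and call the resulting infinite sequence a *run*. A run *converges* if $(x^k,z^k)\to(x^*,z^*)$. It *cycles* if it is periodic and no iterate equals $(x^*,z^*)$, in which case its KKT errors are bounded away from zero.

Our main interest is in the relative residual test [7, eq. (14)] with the warm start as the reference point:

$$
\|r^k\|_p\le\eta\,\|\bar r^k\|_p\qquad\text{for all }k. \tag{2}
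$$

Define the *tolerance threshold*

$$
\eta_p(R):=\sup\{\eta\ge0:\ \text{for every }b,\text{ every run satisfying (2) converges}\}.
$$

We next recall the relevant matrix classes. Write $R=D-B$, where $D$ is the diagonal part of $R$, and let $\mathfrak M:=D-|B|$. An *$M$-matrix* is a matrix with nonpositive off-diagonal entries and a nonnegative inverse. We call $R$ an *$H$-matrix* if $\mathfrak M$ is an $M$-matrix. Principal submatrices of $M$-matrices are $M$-matrices [2]. Hence an $M$-matrix $R$ obeys the comparison principle

$$
(Rv)_{\mathcal J}\ge0\ \text{ and }\ v_{\mathcal N\setminus\mathcal J}\ge0\quad\Longrightarrow\quad v\ge0 \tag{3}
$$

for every $\mathcal J\subseteq\mathcal N$. The two hypotheses of [7, Theorem 3] are as follows:

(a) For every partition, $\|[R_{\mathcal{II}}^{-1}R_{\mathcal{IA}}]_+\|_1<1$ and $R_{\mathcal{II}}^{-1}e>0$.

(b) $R=M+E$, where $M$ is an $M$-matrix and $\|E\|_1$ is sufficiently small.

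That theorem states that, under either hypothesis, any method that repeatedly switches a nonempty set of indices violated by the exact subspace solution reaches an optimal partition after finitely many updates.

The $H$-matrices include class (b). Indeed, if $\|M^{-1}\|_1\|E\|_1<1$, then a Neumann series shows that $M-|E|$ is an $M$-matrix, and therefore so is $\mathfrak M\ge M-|E|$; see [2]. For an $H$-matrix, define

$$
\chi_p(R):=\big\|\,|R|\,\mathfrak M^{-1}\big\|_p,\qquad\text{noting that}\qquad |R|\,\mathfrak M^{-1}=I+2|B|\,\mathfrak M^{-1}. \tag{4}
$$

If $R$ is an $M$-matrix, then $\mathfrak M=R$ and $|R|=2D-R$. It follows that $\chi_p(R)\le\kappa_p(R)$ for $p\in\{1,\infty\}$ and that $\chi_2(R)\le2\kappa_2(R)$.

Our analysis follows the history of each component of the vector

$$
t^k:=x^k-D^{-1}z^k .
$$

**LEMMA 2.** *In any run and for all $k\ge0$,*

$$
Dt^k=Bx^k+b+r^k, \tag{5}
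$$

$$
x^k_{\mathcal I_k}=t^k_{\mathcal I_k},\qquad t^k_{\mathcal I_{k+1}}\ge0,\qquad t^k_{\mathcal A_{k+1}}\le0. \tag{6}
$$

*If $R$ is an $H$-matrix, then also*

$$
|x^k|\le\mathfrak M^{-1}(|b|+|r^k|). \tag{7}
$$

*Proof.* Equation (5) restates the definition of $r^k$, and (6) follows from (1a) and step 5. The inequality $\mathfrak M|x^k|\le|b|+|r^k|$ holds on $\mathcal I_k$ by (5) and (6). It holds on $\mathcal A_k$ because its left-hand side is nonpositive there. Multiplying by $\mathfrak M^{-1}\ge0$ gives (7). ∎

## 3. Convergence guarantees.

We treat absolute, relative, and dynamic tolerances in turn. Componentwise estimates through $\mathfrak M$ are a standard tool for complementarity problems [6]. We apply them to the oscillation of a whole run, which avoids having to show that any individual update makes progress.

### 3.1. Absolute tolerances.

The first result shows that errors from different iterations do not accumulate.

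**THEOREM 3.** *Suppose that $R$ is an $H$-matrix and that the residuals of a run are bounded. Then*

$$
\limsup_{k\to\infty}|x^k-x^*|\le2\,\mathfrak M^{-1}\rho,\qquad\text{where}\quad\rho:=\limsup_{k\to\infty}|r^k| .
$$

*If $r^k\to0$, then the run converges and all but finitely many of its partitions are optimal.*

*Proof.* By Lemma 2, the sequences $\{x^k\}$ and $\{t^k\}$ are bounded. For a bounded sequence $f$, let $\omega(f):=\limsup f^k-\liminf f^k$.

We claim that $\omega(x_i)\le\omega(t_i)$ for each $i$. This is clear if $i$ is eventually always inactive or eventually always active. Otherwise, (6) shows that $0$ lies between $\liminf t_i^k$ and $\limsup t_i^k$, and the claim follows from $x_i^k\in\{0,t_i^k\}$. Now (5) gives $D\omega(t)\le|B|\omega(t)+2\rho$, so

$$
\omega(x)\le\omega(t)\le h:=2\,\mathfrak M^{-1}\rho . \tag{8}
$$

Let $t^*:=x^*-D^{-1}z^*$, so that $x^*=[t^*]_+$ and $Dt^*=Bx^*+b$. For $k\ge1$ we have

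$$
|x_i^k-x_i^*|\le\max\{|t_i^{k-1}-t_i^*|,\ |t_i^k-t_i^*|,\ |t_i^k-t_i^{k-1}|\}. \tag{9}
$$

Indeed, if $i\in\mathcal A_k$, then $t_i^{k-1}\le0$, and the first term bounds the left-hand side $[t_i^*]_+$. If $i\in\mathcal I_k$, then the second term bounds the left-hand side unless $t_i^k$ and $t_i^*$ are both negative. In that case the third term does, since $t_i^{k-1}\ge0$.

Put $\delta:=\limsup|t^k-t^*|$ and $y:=[\delta-h]_+$. By (8) and (9), $\limsup|x^k-x^*|\le h+y$. Hence, by (5),

$$
D\delta\le|B|(h+y)+\rho=Dh-\rho+|B|y .
$$

Since $|B|y\ge0$, this implies $Dy\le|B|y$. Thus $\mathfrak My\le0$, so $y=0$, which proves the bound.

If $\rho=0$, then $t^k\to t^*$ and $x^k\to x^*$, and hence $z^k\to z^*$. By (6), for large $k$ the set $\mathcal I_k$ contains every $i$ with $x_i^*>0$, and $\mathcal A_k$ contains every $i$ with $z_i^*>0$. Such a partition is optimal. ∎

For $M$-matrices, this accuracy is reached after a number of iterations that does not depend on conditioning.

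**THEOREM 4.** *Suppose that $R$ is an $M$-matrix, $\zeta>0$, and $\|r^k\|_\infty\le\zeta$ for all $k$. Then, with $\psi:=R^{-1}e$,*

$$
-\zeta\psi\le x^*-x^k\le2\zeta\psi\qquad\text{for all }k\ge n+1 .
$$

*In particular, $\|x^k-x^*\|_\infty\le2\|R^{-1}\|_\infty\zeta$ for all $k\ge n+1$.*

*Proof.* Let $d^k:=x^*-x^k$, so that $Rd^k=z^*-z^k-r^k$. We have $d^k\ge0$ on $\mathcal A_k$ and $Rd^k\ge-\zeta e$ on $\mathcal I_k$. By (3), $d^k\ge-\zeta\psi$.

Next we bound the primal infeasibility. For $i\in\mathcal I_{k+1}$ we have $x_i^k\ge0$ and $z_i^k\le0$, so

$$
(R[x^k]_+)_i\le(Rx^k)_i\le b_i+\zeta\le(Rx^{k+1})_i+2\zeta .
$$

Both $x^{k+1}$ and $[x^k]_+$ vanish on $\mathcal A_{k+1}$. Thus (3) gives $x^{k+1}\ge[x^k]_+-2\zeta\psi\ge-2\zeta\psi$.

For $k\ge1$, define

$$
m_k:=\max\big(\{2\zeta\}\cup\{x_i^*/\psi_i:i\in\mathcal A_k\}\big)\qquad\text{and}\qquad v:=m_k\psi-d^k .
$$

Then $v_i\ge0$ if $i\in\mathcal A_k$, and, by the preceding paragraph, also if $x_i^*=0$. If $x_i^*>0$, then $z_i^*=0$ and

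$$
(Rv)_i=m_k+z_i^k+r_i^k>z_i^k . \tag{10}
$$

Applying (3) with $\mathcal J=\{i\in\mathcal I_k:x_i^*>0\}$ gives $v\ge0$, that is, $d^k\le m_k\psi$.

Now let $i\in\mathcal A_{k+1}$ with $x_i^*>0$. Then $z_i^k\ge0$ and $x_i^k\le0$. By (10) and $v\ge0$, we have $R_{ii}v_i\ge(Rv)_i>0$. Therefore $x_i^*\le d_i^k<m_k\psi_i$.

It follows that either $m_{k+1}=2\zeta$ or $m_{k+1}<m_k$. Since $m_k$ can take at most $n$ values larger than $2\zeta$, we have $m_k=2\zeta$ for all $k\ge n+1$. ∎

### 3.2. Relative tolerances.

Under (2), an error can cause a wrong update, which enlarges the next reference residual and so permits a larger error. We show that the gain around this loop is at most $\eta\chi_p(R)$.

For a sequence $\{f^k\}$, let $f(\tau)$ denote its piecewise linear interpolant at real times $\tau\ge0$. Equation (5) then holds at all such times. The next lemma expresses reference residuals through increments of the iterates over nonoverlapping time intervals.

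**LEMMA 5.** *Fix a run and an index $i$, and let $\mathcal K:=\{k\ge1:i\in\mathcal I_{k+1}\}$. For $k\in\mathcal K$, there are times $\alpha_k\in[k-1,k]$ and $\beta_{jk}\in\{k,k+1\}$ such that*

$$
|\bar r_i^{k+1}|\le|r_i^{\lfloor\alpha_k\rfloor}|+\sum_{j}|B_{ij}|\,|x_j(\beta_{jk})-x_j(\alpha_k)| . \tag{11}
$$

*The intervals $[\alpha_k,k+1]$, $k\in\mathcal K$, have disjoint interiors, and the integers $\lfloor\alpha_k\rfloor$ are distinct.*

*Proof.* If $x_j^k<0$, then $x_j^{k+1}=0$. Hence $[x_j^k]_+=x_j(\beta_{jk})$ for some $\beta_{jk}\in\{k,k+1\}$.

If $i\in\mathcal I_k$, set $\alpha_k:=k$. If $i\in\mathcal A_k$, then $t_i^{k-1}\le0<t_i^k$, and we let $\alpha_k\in[k-1,k)$ be the zero of $t_i(\cdot)$. In both cases $t_i(\alpha_k)=[x_i^k]_+$. Evaluating (5) at time $\alpha_k$ gives

$$
\bar r_i^{k+1}=D_{ii}[x_i^k]_+-\sum_jB_{ij}[x_j^k]_+-b_i=r_i(\alpha_k)-\sum_jB_{ij}\big(x_j(\beta_{jk})-x_j(\alpha_k)\big).
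$$

When $i\in\mathcal A_k$ we have $r_i^k=0$, so $|r_i(\alpha_k)|\le|r_i^{k-1}|$. This proves (11).

Finally, let $k'<k$ belong to $\mathcal K$. If $i\in\mathcal I_k$, then $\alpha_k=k\ge k'+1$. If $i\in\mathcal A_k$, then $k-1\notin\mathcal K$, so $\alpha_k\ge k-1\ge k'+1$. Both remaining assertions follow. ∎

For finite $p$, we replace the oscillation $\omega$ by the classical $p$-variation. For an integer $L\ge1$, let

$$
V_L(f):=\sup\Big(\sum_l|f(\tau_l')-f(\tau_l)|^p\Big)^{1/p},
$$

where the supremum is over finite families of intervals $[\tau_l,\tau_l']\subseteq[0,L]$ with disjoint interiors. This is a seminorm. Since $f(\tau)=\int_0^1f^{\lfloor\tau+\theta\rfloor}d\theta$, Minkowski's inequality shows that integer endpoints suffice in the supremum. Consequently,

$$
V_L(f)\le2\Big(\sum_{k=0}^L|f^k|^p\Big)^{1/p}. \tag{12}
$$

**LEMMA 6.** *In any run, $V_L(x_i)\le V_L(t_i)+2\max_{k\le L}|x_i^k|$ for all $i$ and $L$.*

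*Proof.* If $i$ is active for all $k\le L$, then the left-hand side is zero. Otherwise, let $k_1$ and $k_2$ be the first and last iterations in $[0,L]$ at which $i$ is inactive.

We define a nondecreasing map $\phi$ on the integers in $[k_1,k_2]$ such that $x_i^k=t_i(\phi(k))$. If $i\in\mathcal I_k$, set $\phi(k):=k$. Suppose that $i$ is inactive at iterations $k'$ and $k''\ge k'+2$ and active in between. By (6), $t_i^{k'}\le0\le t_i^{k''-1}$, so $t_i(\cdot)$ has a zero in $[k',k''-1]$. Map all the intermediate iterations to this zero.

Now take any admissible family of intervals with integer endpoints. Applying $\phi$ shows that those contained in $[k_1,k_2]$ contribute at most $V_L(t_i)$. Any other interval over which $x_i$ has a nonzero increment contains $[k_1-1,k_1]$ or $[k_2,k_2+1]$. There are at most two such intervals, and $x_i$ vanishes at one endpoint of each. ∎

**THEOREM 7.** *Suppose that $R$ is an $H$-matrix, $1\le p\le\infty$, and $\eta\chi_p(R)<1$. Then, for every $b$, every run satisfying* (2) *converges, and all but finitely many of its partitions are optimal. Thus $\eta_p(R)\ge1/\chi_p(R)$. In particular, $\eta_\infty(R)\ge1/\kappa_\infty(R)$ if $R$ is an $M$-matrix.*

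*Proof.* Write $\chi:=\chi_p(R)$. From $|\bar r^{k+1}|\le|b|+|R||x^k|$, (7), and (2), we obtain

$$
\|r^{k+1}\|_p\le\eta(1+\chi)\|b\|_p+\eta\chi\|r^k\|_p .
$$

Hence the residuals are bounded, and so are the iterates. By Theorem 3, it suffices to prove that $r^k\to0$. Recall that $\bar r_i^{k+1}=0$ unless $i\in\mathcal I_{k+1}$.

First let $p=\infty$, and put $\rho:=\limsup|r^k|$. By (11), (8), and (4),

$$
\limsup|\bar r^k|\le\rho+|B|\,\omega(x)\le|R|\,\mathfrak M^{-1}\rho .
$$

Then (2) gives $\|\rho\|_\infty\le\eta\chi\|\rho\|_\infty$, so $\rho=0$.

Now let $p<\infty$. Fix $L$, and define vectors by

$$
\rho_i:=\Big(\sum_{k=0}^L|r_i^k|^p\Big)^{1/p},\qquad\bar\rho_i:=\Big(\sum_{k=0}^L|\bar r_i^k|^p\Big)^{1/p},\qquad v_i:=V_L(x_i).
$$

Below, $C$ denotes constants independent of $L$. Lemma 6, (5), and (12) give $Dv\le|B|v+2\rho+Ce$. Hence $v\le2\mathfrak M^{-1}\rho+Ce$. Lemma 5 and Minkowski's inequality give

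$$
\bar\rho\le\rho+|B|v+Ce,
$$

where the constant accounts for $\bar r^0$ and $\bar r^1$. Combining these bounds with (4) yields $\bar\rho\le|R|\mathfrak M^{-1}\rho+Ce$.

Summing the $p$th powers of (2), we obtain

$$
\|\rho\|_p\le\eta\|\bar\rho\|_p\le\eta\chi\|\rho\|_p+C .
$$

Thus $\|\rho\|_p$ is bounded independently of $L$. Therefore $\sum_k\|r^k\|_p^p<\infty$, and $r^k\to0$. ∎

### 3.3. Dynamic tolerances.

If the tolerance is driven to zero, then no information about $R$ is needed, and class (a) is covered as well. The next two results are proved in Appendix A.

**THEOREM 8.** *Suppose that $R$ is an $H$-matrix or satisfies* (a). *Then every run with $r^k\to0$ converges, and all but finitely many of its partitions are optimal. This remains true if requirement* (1b) *is dropped.*

Recall that [7, Algorithm 4] updates the partition once the residual norm is at most $\zeta$. It divides $\zeta$ by a fixed factor greater than one whenever the KKT error at an update is not below a fixed fraction of the largest such error in a preceding window of fixed length. It stops when the KKT error is at most $\varepsilon_{opt}$.

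**COROLLARY 9.** *Consider the problem in* [7], *with equality constraints allowed, under* [7, Assumption 1]. *Suppose that the reduced Hessian is an $H$-matrix or satisfies* (a). *Run* [7, Algorithm 4] *with any $\zeta>0$ and $\varepsilon_{opt}>0$, switching all apparently violated indices and continuing the current solve if there are none. If the residual tends to zero whenever a solve is continued indefinitely, then the algorithm terminates finitely.*

## 4. Cycling examples.

We now show that the constants in section 3 are best possible in the max-norm, that ill-conditioning forces small tolerances for all irreducible $M$-matrices and for standard solvers, and that class (a) admits no comparable guarantee.

### 4.1. The exact threshold in the max-norm.

In the first example, residuals of alternating sign move a large block of variables up and down. One further variable follows them across its bound.

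**THEOREM 10.** *Let $\kappa>1$.*

(i) *For every $\eta>1/\kappa$, there are an $M$-matrix $R$ with $\kappa_\infty(R)=\kappa$, a vector $b$, and a cycling run that satisfies* (2) *with $p=\infty$. Consequently,*

$$
\inf\{\eta_\infty(R):R\text{ is a symmetric }M\text{-matrix with }\kappa_\infty(R)=\kappa\}=1/\kappa .
$$

(ii) *For every $c<2\kappa/(\kappa+1)$, there are an $M$-matrix $R$ with $\kappa_\infty(R)=\kappa$, a vector $b$, a number $\zeta>0$, and a run with $\|r^k\|_\infty\le\zeta$ for all $k$ and*

$$
\limsup_{k\to\infty}\|x^k-x^*\|_\infty\ge c\,\|R^{-1}\|_\infty\zeta .
$$

*Proof.* Let $a:=(\kappa-1)/(\kappa+1)$ and $\zeta:=1-a$. Let $Q$ be the $N\times N$ matrix with unit diagonal and all off-diagonal entries equal to $-a/(N-1)$. Since $Qe=\zeta e$, it is an $M$-matrix with $\|Q^{-1}\|_\infty=1/\zeta$ and $\kappa_\infty(Q)=(1+a)/(1-a)=\kappa$.

Fix $h\in(0,2)$ and $g\in(0,\zeta+ah)$, and define

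$$
x^-:=(-g,1,\dots,1),\qquad x^+:=(0,1+h,\dots,1+h),\qquad b:=Qx^-+\zeta e .
$$

For $\mathcal A=\emptyset$, the point $x^-$ has residual $-\zeta e$, and step 5 produces $\mathcal A=\{1\}$. For that partition, the point $x^+$ has

$$
z_1=g-ah-\zeta<0\qquad\text{and}\qquad r_i=\zeta(h-1)+\frac{a(h-g)}{N-1}\quad(i\ge2).
$$

Step 5 then returns to $\mathcal A=\emptyset$. Since $|h-1|<1$, we can choose $N$ so large that $|r_i|\le\zeta$. Alternating between $x^-$ and $x^+$ is then a cycling run whose residuals have max-norm at most $\zeta$.

For (ii), note that $\|x^--x^*\|_\infty\ge g=g\|Q^{-1}\|_\infty\zeta$. We may take $g$ arbitrarily close to $\zeta+2a=2\kappa/(\kappa+1)$.

For (i), let $R$ be block diagonal with two copies of $Q$, and run the two copies of the cycle in opposite phases. Choose $\bar x^0$ to be the warm start that occurs in this periodic run. At every iteration, one copy has $\mathcal A=\emptyset$ and warm start $x^+$. Hence

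$$
\|\bar r^k\|_\infty\ge\zeta+ah-g\qquad\text{and}\qquad\|r^k\|_\infty\le\zeta .
$$

As $h\to2$ and $g\to0$, the first bound tends to $1+a=\kappa\zeta$. Thus (2) holds for suitable $h$ and $g$. The formula for the infimum now follows from Theorem 7. ∎

### 4.2. A cycle for every irreducible $M$-matrix.

The next construction uses a different mechanism. A slight overshoot in one subproblem releases all the bounds. The next subproblem amplifies this mistake until every variable is negative, which returns the method to its starting point.

**THEOREM 11.** *Let $R$ be an irreducible $M$-matrix with $n\ge2$, let $\mu$ be the least eigenvalue of $D^{-1}R$, and let $\eta>4\mu/(1-\mu)^2$. Then there are a vector $b$ and a cycling run of period three with $|r^k|\le\eta|\bar r^k|$ for all $k$. Hence $\eta_p(R)\le4\mu/(1-\mu)^2$ for every $p$. If, in addition, the diagonal of $R$ is constant, then*

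$$
\frac{\mu}{2-\mu}\le\eta_2(R)\le\frac{4\mu}{(1-\mu)^2}. \tag{13}
$$

*Proof.* By the Perron–Frobenius theorem, $\mu\in(0,1)$ and $R\psi=\mu D\psi$ for some $\psi>0$. Choose a partition $(\mathcal S,\mathcal T)$ of $\mathcal N$ that maximizes $\sum_{i\in\mathcal S,\,j\in\mathcal T}B_{ij}\psi_i\psi_j$. Define $g$ by

$$
g_{\mathcal S}:=B_{\mathcal{ST}}\psi_{\mathcal T},\qquad g_{\mathcal T}:=B_{\mathcal{TS}}\psi_{\mathcal S}.
$$

Moving one index to the other side cannot increase the sum, so $g\ge\frac12B\psi=\frac{1-\mu}2D\psi$. With $\tau_0:=2\mu/(1-\mu)$, this says that

$$
0<R\psi\le\tau_0\,g . \tag{14}
$$

Let $\psi^{\mathcal S}$ agree with $\psi$ on $\mathcal S$ and vanish on $\mathcal T$. Then $R\psi^{\mathcal S}$ equals $R\psi+g$ on $\mathcal S$ and $-g$ on $\mathcal T$. For $\tau>\tau_0$ and $\varepsilon>0$, set

$$
b:=R\big(\psi^{\mathcal S}-(1+\varepsilon)\psi\big).
$$

We require $\varepsilon\tau_0<1$ and $(1+\varepsilon)\tau_0<\tau$. By (14),

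$$
b_{\mathcal S}=(g-\varepsilon R\psi)_{\mathcal S}\ge(1-\varepsilon\tau_0)g_{\mathcal S}>0,\qquad b_{\mathcal T}=-(g+(1+\varepsilon)R\psi)_{\mathcal T}<0 .
$$

Start with $\mathcal I_0=\emptyset$. Then $x^0=0$, $z^0=-b$, and $r^0=0$. Thus $\mathcal I_1=\mathcal S$ and $\bar r^1_{\mathcal S}=-b_{\mathcal S}$.

Take $x^1:=(1+\tau)\psi^{\mathcal S}$, for which $Rx^1-b=(1+\varepsilon)R\psi+\tau R\psi^{\mathcal S}$. By (14),

$$
z^1_{\mathcal T}\le\big((1+\varepsilon)\tau_0-\tau\big)g_{\mathcal T}<0,\qquad 0\le r^1_{\mathcal S}\le\frac{(1+\varepsilon+\tau)\tau_0+\tau}{1-\varepsilon\tau_0}\,b_{\mathcal S}.
$$

As $\tau\to\tau_0$ and $\varepsilon\to0$, the fraction tends to $\tau_0(2+\tau_0)=4\mu/(1-\mu)^2$. We may therefore choose these parameters so that it is at most $\eta$.

Now $\mathcal I_2=\mathcal N$. Take the exact subspace solution $x^2=\psi^{\mathcal S}-(1+\varepsilon)\psi<0$. Then $\mathcal I_3=\emptyset$, which closes the cycle.

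If the diagonal is constant, then $|R|R^{-1}=2DR^{-1}-I$ is symmetric and nonnegative, with positive eigenvector $\psi$. Its 2-norm is therefore $(2-\mu)/\mu$, and Theorem 7 gives the lower bound in (13). ∎

The ratio of the two bounds in (13) tends to 8 as $\mu\to0$. For the five-point Laplacian on the unit square with mesh width $h$, we have $\mu=1-\cos\pi h$. Its threshold thus lies between $(\pi^2/4+o(1))h^2$ and $(2\pi^2+o(1))h^2$.

Measuring the error differently does not remove this cycle. Let $\hat x$ be the exact subspace solution for $\mathcal I=\mathcal S$. Since $R_{\mathcal{SS}}^{-1}\ge0$ and $0\le r^1_{\mathcal S}\le\eta b_{\mathcal S}$, the only inexact solve in the cycle satisfies

$$
0\le x^1-\hat x\le\eta\hat x\qquad\text{and}\qquad(x^1-\hat x)^TR(x^1-\hat x)\le\eta^2\hat x^TR\hat x .
$$

Its relative error is at most $\eta$ both componentwise and in the energy norm.

### 4.3. Cycling with MINRES and conjugate gradients.

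We now arrange for a Krylov method to produce the overshoot. The solver is either MINRES [15] or the conjugate gradient (CG) method, without preconditioning and in exact arithmetic. It starts from $\bar x^k$ and stops at its first iterate satisfying (2) with $p=2$.

**THEOREM 12.** *Let $N\ge125$ be a multiple of five, and let $R=\operatorname{tridiag}(-1,2,-1)$ have order $n=N-1$. If $\eta\le2.4/N^2$, then every run satisfying* (2) *with $p=2$ converges. For each of the two solvers, there is a vector $b$ such that, for every*

$$
\eta\in\big[\,150/N^2,\ 1/10\,\big],
$$

*the run that starts with all bounds active cycles with period three.*

*Proof.* Here $\mu=1-\cos(\pi/N)$. The lower bound in (13) is $\tan^2(\pi/(2N))>2.4/N^2$, which proves the first assertion.

For the second, write $N=5m$ and $\sigma:=150/N^2<1/100$. Define $u,v\in\mathbb R^n$ by

$$
u_{5l}:=\sin\frac{\pi l}{m}\quad(1\le l<m),\qquad v_{5l+2}=v_{5l+3}:=\sin\frac{\pi(l+1/2)}{m}\quad(0\le l<m),
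$$

with all other entries zero. Let $f:=v+\sigma u$, let $\mathcal S$ be the support of $f$, and let $\mathcal T:=\mathcal N\setminus\mathcal S$. The set $\mathcal S$ consists of isolated points and isolated pairs, so

$$
R_{\mathcal{SS}}u_{\mathcal S}=2u_{\mathcal S},\qquad R_{\mathcal{SS}}v_{\mathcal S}=v_{\mathcal S},\qquad\|u\|_2^2=m/2,\qquad\|v\|_2^2=m .
$$

When the solver is applied to $R_{\mathcal{SS}}x_{\mathcal S}=f_{\mathcal S}$ from zero, its first iterate is $\alpha f_{\mathcal S}$, where

$$
\alpha=\frac{1+\sigma^2}{1+2\sigma^2}\ \text{ for MINRES},\qquad\alpha=\frac{1+\sigma^2/2}{1+\sigma^2}\ \text{ for CG}.
$$

In both cases $1-\sigma^2\le\alpha\le1$. Set

$$
b_{\mathcal S}:=f_{\mathcal S},\qquad b_{\mathcal T}:=\alpha(Rf)_{\mathcal T}+\varepsilon e,
$$

where $\varepsilon>0$ is sufficiently small, independently of $\eta$. Every index in $\mathcal T$ has a neighbor in $\mathcal S$, so $(Rf)_{\mathcal T}<0$, and we may assume that $b_{\mathcal T}<0$.

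*Iterations 0 and 1.* From $\mathcal I_0=\emptyset$ we obtain $\mathcal I_1=\mathcal S$, $\bar x^1=0$, and $\bar r^1=-f$. The starting point fails (2) because $\eta<1$. The first iterate $x^1=\alpha f$ has residual

$$
r^1=(2\alpha-1)\sigma u-(1-\alpha)v,\qquad\|r^1\|_2^2\le\sigma^2m\big(\tfrac12+\sigma^2\big)\le0.51\,\sigma^2m .
$$

Since $\|f\|_2^2\ge m$ and $\sigma\le\eta$, this iterate is accepted. We have $x^1_{\mathcal S}>0$ and $z^1_{\mathcal T}=-\varepsilon e$, so $\mathcal I_2=\mathcal N$.

*Iteration 2.* The reference residual $\bar r^2$ equals $r^1$ on $\mathcal S$ and $-\varepsilon e$ on $\mathcal T$. For small $\varepsilon$, its norm is at most $\sigma\sqrt N/3$. Any accepted iterate therefore has $\|r^2\|_2\le\sigma\sqrt N/30$. From $x^2=x^1+R^{-1}(r^2-\bar r^2)$ and $R^{-1}\ge0$, we get

$$
x^2\le f-(2\alpha-1)\sigma R^{-1}u+\sigma^2R^{-1}v+R^{-1}r^2+\varepsilon R^{-1}e . \tag{15}
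$$

We compare these terms with the vector $\psi_i:=\sin(\pi i/N)$. It satisfies $R\psi=\lambda\psi$, where $\lambda=4\sin^2(\pi/(2N))\ge9/N^2$.

First, $(\sin y)/y$ decreases on $(0,\pi)$, so $v_{5l+2}/\psi_{5l+2}\le(5l+5/2)/(5l+2)\le5/4$. The symmetry $i\mapsto N-i$ gives the same bound at the indices $5l+3$. Hence

$$
v\le f\le\tfrac54\psi\qquad\text{and}\qquad R^{-1}v\le\tfrac5{36}N^2\psi . \tag{16}
$$

Second, let $\varphi$ be the piecewise linear interpolant of $\psi$ at the nodes $0,5,\dots,N$, and put $\theta:=\pi/m\le\pi/25$. Then

$$
R\varphi=\tfrac45\sin^2(\theta/2)\,u\le\frac{5\pi^2}{N^2}\,u .
$$

For $s\in[0,1]$, the identity

$$
\sin\theta\,\sin(y+s\theta)=\sin((1-s)\theta)\sin y+\sin(s\theta)\sin(y+\theta)
$$

shows that $\varphi\ge(\sin\theta/\theta)\psi\ge0.997\psi$. Since $2\alpha-1\ge0.9998$, we obtain

$$
(2\alpha-1)R^{-1}u\ge\frac{0.9998\cdot0.997}{5\pi^2}N^2\psi\ge0.02\,N^2\psi . \tag{17}
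$$

Third, $(R^{-1})_{ij}=\min\{i,j\}(N-\max\{i,j\})/N\le i(N-j)/N$. By this inequality and symmetry, row $i$ of $R^{-1}$ has 2-norm at most $\min\{i,N-i\}\sqrt{N/3}$. Since $\min\{i,N-i\}\le N\psi_i/2$, the Cauchy–Schwarz inequality gives

$$
|R^{-1}r^2|\le\frac{\sigma N^2}{60\sqrt3}\,\psi\le0.01\,\sigma N^2\psi . \tag{18}
$$

Substituting (16)–(18) into (15), and using $\sigma N^2=150$ and $5\sigma/36\le0.0014$, we find

$$
x^2\le\big(1.25+150\,(-0.02+0.0014+0.01)\big)\psi+\varepsilon R^{-1}e=-0.04\,\psi+\varepsilon R^{-1}e .
$$

This is negative for small $\varepsilon$. Thus $\mathcal I_3=\emptyset$, and the run repeats. ∎

The same proof applies if the tolerance varies within the stated interval from one iteration to the next. A dynamic rule that starts in this interval and only decreases the tolerance must therefore go below $150/N^2$ before it can leave these three partitions. The iterate $x^1$ has a small KKT error, of order $\sigma$ in the max-norm, so a loose termination test would accept it. Under a tighter test, the method discards it every third iteration.

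### 4.4. Absence of a uniform tolerance under condition (a).

The preceding examples need ill-conditioning to force a small tolerance. Our last example does not. Let

$$
G:=\begin{bmatrix}2&-1&0&0&0&1\\-1&2&1&0&0&0\\0&1&2&-1&0&0\\0&0&-1&2&1&0\\0&0&0&1&2&-1\\1&0&0&0&-1&2\end{bmatrix}
\qquad\text{and}\qquad R_\varepsilon:=2(G+\varepsilon I)^{-1}\quad(0\le\varepsilon\le1).
$$

Multiplication by $G$ verifies that

$$
R_0=\begin{bmatrix}3&2&-1&0&-1&-2\\2&3&-2&-1&0&-1\\-1&-2&3&2&-1&0\\0&-1&2&3&-2&-1\\-1&0&-1&-2&3&2\\-2&-1&0&-1&2&3\end{bmatrix}.
$$

The matrix $G$ is symmetric, nonsingular, and weakly diagonally dominant with a positive diagonal. Hence it is positive definite, and so is every $R_\varepsilon$.

**THEOREM 13.** *Let $b^\circ:=(1,-1,1,-1,1,-1)$.*

(i) *For $\varepsilon\in(0,1]$, the matrix $R=R_\varepsilon$ satisfies* (a), *$\kappa_2(R)\le18$, and $\|R_{\mathcal{II}}^{-1}\|_1\le3$ for every $\mathcal I$.*

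(ii) *For every $\eta>0$ and all sufficiently small $\varepsilon>0$, the problem with data $(R_\varepsilon,b^\circ)$ has a cycling run that satisfies* (2) *for every $p$.*

(iii) *For $R=R_0$ and any $b$, every sequence of certified updates is finite. However, for $b=b^\circ$ and any positive numbers $\eta_k$, there is a run such that, for all $k$ and $p$,*

$$
\|r^k\|_p\le\eta_k\min\{1,\|\bar r^k\|_p\}\qquad\text{and}\qquad\|x^k-x^*\|_\infty\ge1 .
$$

*Proof.* (i) We have $\kappa_2(R_\varepsilon)\le\kappa_2(G)\le\|G\|_1\|G^{-1}\|_1=4\cdot\frac92=18$.

For any nonempty $\mathcal J$, the matrix $W:=R_{\mathcal{JJ}}^{-1}$ is a Schur complement of $R^{-1}=(G+\varepsilon I)/2$. Schur complements inherit strict diagonal dominance [5]. For positive definite matrices, they also have positive diagonal entries no larger than the original ones. Therefore $We>0$ and $\|W\|_1\le2+\varepsilon\le3$.

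Given a partition and $j\in\mathcal A$, take $\mathcal J=\mathcal I\cup\{j\}$. The equation $R_{\mathcal{JJ}}W=I$ gives $R_{\mathcal{II}}^{-1}R_{\mathcal Ij}=-W_{\mathcal Ij}/W_{jj}$, which has 1-norm less than one. This proves (a).

(ii) The matrices $R_\varepsilon$ and the vector $b^\circ$ are invariant under the index shift $i\mapsto i-2\pmod 6$. For $\mathcal I=\{3,4,5\}$ and $\tau\in(0,1)$, take

$$
x=(0,\,0,\,1+\tau,\,-1,\,-\tau,\,0).
$$

Then

$$
R_0x-b^\circ=(-2,\,-2\tau,\,4\tau,\,4\tau,\,-4\tau,\,2-2\tau). \tag{19}
$$

For $\varepsilon=0$, it follows that $\|r\|_p\le12\tau$ and

$$
x_4,\,x_5,\,z_1,\,z_2<0,\qquad x_3,\,z_6>0 .
$$

The next inactive set is thus $\{1,2,3\}$, which is the shift of $\mathcal I$. The next warm start is $(1+\tau)e_3$, and the first component of its residual is $-2-\tau$.

Repeatedly shifting $x$ therefore gives a run of period three with $\|r^k\|_1\le12\tau$ and $\|\bar r^k\|_\infty>2$. Here $\bar x^0$ is the warm start that occurs in the cycle. Fix $\tau<\min\{1,\eta/6\}$, so that $\|r^k\|_1<\eta\|\bar r^k\|_\infty$. This inequality and the six sign conditions are strict, so they persist for small $\varepsilon>0$. This proves (ii).

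(iii) Suppose that some sequence of certified updates for $R_0$ is infinite. Then a partition repeats. Each switch in the resulting closed sequence is justified by a strictly negative component of an exact subspace solution. These finitely many inequalities persist for $R_\varepsilon$ with small $\varepsilon>0$. The closed sequence could then be repeated forever for $R_\varepsilon$, contradicting (i) and [7, Theorem 3].

For the second assertion, use the run from (ii) with $\varepsilon=0$, replacing $\tau$ at iteration $k$ by $\min\{1/2,\eta_k/12\}$. Every iterate has a component equal to $-1$, whereas $x^*\ge0$. ∎

Equation (19) shows what certification achieves here. Indices 1 and 4 are truly violated, while indices 2 and 5 are exact ties that the error resolves in an unfavorable direction. For small $\varepsilon$ we have $\|R_\varepsilon\|_\infty\le10$. The procedure [7, eq. (13)], with the bound 3 from (i), then certifies every violation larger than $30\|r\|_\infty$. The accuracy needed by the certified method is thus uniform in $\varepsilon$, while $\eta_p(R_\varepsilon)\to0$ as $\varepsilon\to0$.

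## 5. Conclusion.

We have examined when a plain residual test can replace the certificates of [7] in a PDAS method that switches all apparent violations. For $H$-matrices it can, with an explicit relative tolerance. Over the $M$-matrices with max-norm condition number $\kappa$, the threshold for the max-norm test is exactly $1/\kappa$. For discrete Laplacians the Euclidean threshold has order $h^2$, and in one dimension this order is forced by MINRES and CG themselves. Under condition (a), vanishing residuals ensure convergence, but no positive tolerance is safe uniformly, even for well-conditioned problems in six variables.

We have not determined the best constant for finite $p$, nor whether the failure in Theorem 13 can be produced by a standard Krylov solver.

## Appendix A. Convergence with vanishing residuals.

*Proof of Theorem* 8. The proofs of Lemma 2 and Theorem 3 do not use (1b), so the result holds for $H$-matrices. Under (a), we use the merit function from [10] and [7, Appendix A].

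Let $(\hat x^k,\hat z^k)$ be the exact subspace solution for $(\mathcal A_k,\mathcal I_k)$. Its difference from $(x^k,z^k)$ is a linear function of $r^k$ that depends only on the partition, so this difference tends to zero. There are finitely many partitions. Hence, for all large $k$, each nonzero component of $(\hat x^k,\hat z^k)$ has the same sign as the corresponding component of $(x^k,z^k)$.

For such $k$, write $(\mathcal A,\mathcal I):=(\mathcal A_{k+1},\mathcal I_{k+1})$, $\Delta x:=\hat x^{k+1}-\hat x^k$, and $\Delta z:=\hat z^{k+1}-\hat z^k$. Step 5 gives $x^k_{\mathcal A}\le0$ and $z^k_{\mathcal I}\le0$, so

$$
\Delta x_{\mathcal A}=-\hat x^k_{\mathcal A}\ge0\qquad\text{and}\qquad\Delta z_{\mathcal I}=-\hat z^k_{\mathcal I}\ge0 .
$$

From $R\Delta x=\Delta z$ we obtain $\Delta x_{\mathcal I}=R_{\mathcal{II}}^{-1}(\Delta z_{\mathcal I}-R_{\mathcal{IA}}\Delta x_{\mathcal A})$. Therefore

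$$
e^T\Delta x\ge\big(1-\|[R_{\mathcal{II}}^{-1}R_{\mathcal{IA}}]_+\|_1\big)\|\Delta x_{\mathcal A}\|_1+e^TR_{\mathcal{II}}^{-1}\Delta z_{\mathcal I}\ge0 .
$$

If $(\mathcal A_k,\mathcal I_k)$ is not optimal, then $(\hat x^k,\hat z^k)$ has a negative component, and step 5 switches its index. In that case $(\Delta x_{\mathcal A},\Delta z_{\mathcal I})\ne0$, and the last inequality is strict by (a).

The quantity $e^T\hat x^k$ is thus eventually nondecreasing, and it takes finitely many values. Hence all but finitely many partitions are optimal, and $(x^k,z^k)\to(x^*,z^*)$. ∎

*Proof of Corollary* 9. No solve continues indefinitely. Otherwise its residual would tend to zero and eventually stay below $\zeta$. From then on no index could appear violated, so the KKT error would tend to zero and the algorithm would stop.

Suppose that there are infinitely many updates. If $\zeta$ were reduced only finitely often, then each late KKT error would be below a fixed fraction of the largest one in the preceding window. These errors would tend to zero, contradicting nontermination. Hence $\zeta\to0$, and the residuals at the updates tend to zero.

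Under [7, Assumption 1], the free variables and the equality multipliers can be eliminated. The iterates at the updates then form a run of Algorithm 1 for (BQP), except that (1b) need not hold. The residual of this run is a fixed linear function of the original residual, so it tends to zero. By Theorem 8, the complementarity error tends to zero as well. Thus the KKT error eventually falls below $\varepsilon_{opt}$, a contradiction. ∎
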